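# THE NUMBER OF AUXILIARY VARIABLES NEEDED BY PERIODIC LINEAR ALGORITHMS FOR DISTRIBUTED OPTIMIZATION OVER UNBALANCED GRAPHS

Claude

*Autonomous unpublished manuscript*

Linearly convergent algorithms for distributed optimization over unbalanced graphs usually attach an auxiliary vector to the $m$-dimensional estimate of each agent. In this paper, we determine how much of this vector can be removed. We consider smooth strongly convex objectives and fixed strongly connected graphs with at most $N\ge3$ agents. The algorithms are linear and of first order, and their estimates are read once per period. Their matrix gains are periodic in time and depend on the graph only through in-degrees and out-degrees. With $m$ auxiliary scalars per agent, period one suffices for exact convergence on all such graphs. With fewer than $m$, the least possible period is $2^{\Theta(N^2)}$ for every fixed $m\ge2$, and no period suffices for $m=1$. The upper bound is attained with a linear convergence rate and no auxiliary variable. It rests on a controllability theorem, which shows that the classical consensus protocol, with signed degree-dependent gains chosen from $N$ alone, reaches the exact average on all these graphs.

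*Keywords:* multi-agent systems, distributed optimization, unbalanced graph, auxiliary variables, average consensus, lower bounds

*Classification:* 90C25, 68W15, 93B05

## 1. INTRODUCTION

In distributed optimization, a network of agents minimizes a sum of private objective functions by exchanging information with neighbors. The problem arises in estimation, power systems and machine learning, where the number of variables kept by each agent is a basic cost.

Over undirected or balanced graphs, the distributed subgradient method [17] stores only an estimate of the solution, but it needs diminishing step sizes. EXTRA [21] and gradient tracking [16, 20] converge linearly by storing a second vector. This vector can also be traded for a growing number of consensus rounds per gradient step [2]. Two impossibility results indicate that it is hard to remove. Qu and Li [20, Theorem 6] excluded linear convergence for a class of memoryless rules with a fixed consensus map and convergent step sizes. Sundararajan et al. [22] showed that time-invariant linear algorithms with scalar coefficients need two state vectors.

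Unbalanced graphs bring a further difficulty, since the classical consensus protocol with constant weights computes the average only when the weights are balanced [18]. The Push-Sum scheme [11, 16] corrects the bias by an auxiliary weight, and the surplus-based method [4] by an auxiliary state. A recent row stochastic scheme stores an auxiliary vector with one entry for every agent [15]. The AB and Push-Pull methods [19, 23] use one auxiliary vector both to track the gradient and to correct the bias. Cheng and Liang [6] built such an algorithm from in-degrees and out-degrees in order to reduce the number of variables. They observed that it becomes the surplus-based method when applied to averaging.

This raises the question of whether the reduction in [6] can be continued. We answer it for linear algorithms with periodic, degree-dependent matrix gains, for smooth strongly convex objectives on $\mathbb R^m$, and for fixed strongly connected graphs. The contributions are as follows.

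Firstly, we prove that the classical consensus protocol needs neither a surplus nor a Push-Sum weight when a bound $N$ on the number of agents is known. One periodic table of signed scalar gains makes it converge linearly to the exact average on every graph with at most $N$ agents. Each agent uses only its own degrees and the sum of its relative states. On a finite family of graphs, this protocol in fact reaches every weighted average that a degree-based linear iteration with arbitrary memory can reach.

Secondly, we determine the trade-off between memory and period, where the estimates are read once per period and $N\ge3$. With $m$ auxiliary scalars, period one suffices. For fixed $m\ge2$, removing even one of them raises the least period to $2^{\Theta(N^2)}$, and at this price all of them can be removed. For $m=1$, the auxiliary scalar cannot be removed. Moreover, no periodic algorithm of this class with fewer variables than that of [6] works on an infinite family of regular undirected graphs of fixed degree.

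The paper proceeds as follows. Section 2 fixes the notation and the class of algorithms. Section 3 presents the algorithm and the main theorems. Section 4 works out an example and Section 5 concludes. The lemmas of Section 3 are proved in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notation and notions

We write $\mathbf 1$ for a column of ones, $I$ for an identity matrix and $\otimes$ for the Kronecker product. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. For $n$ agents, $J=\frac1n\mathbf 1\mathbf 1^\top$. An $n\times n$ matrix acts on stacked vectors $\mathbf x=[\mathbf x_1;\dots;\mathbf x_n]\in\mathbb R^{nm}$ through its Kronecker product with $I_m$.

### 2.2. Graph theory

A graph $\mathcal G$ is directed, has $n\ge2$ nodes, and has no loops or multiple edges. Its adjacency matrix $A$ has $a_{ij}=1$ if $j$ sends to $i$, and $a_{ij}=0$ otherwise. Node $i$ has in-neighbor set $\mathcal N^i$ and degree pair $\mathbf d^i=(d^i_{\rm in},d^i_{\rm out})$. The graph is *$d$-regular* if every degree pair is $(d,d)$.

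**Assumption 1.** The graph is fixed in time and strongly connected.

Let $\mathcal F_N$ be the family of all such graphs with at most $N$ nodes. Define
$$\mathcal L=\mathrm{diag}\{d^i_{\rm in}\}-A,\qquad \mathcal L_{\rm o}=\mathrm{diag}\{d^i_{\rm out}\}-A .$$
Then $\mathcal L\mathbf 1=0$ and $\mathbf 1^\top\mathcal L_{\rm o}=0$. By the Perron–Frobenius theorem, zero is a simple eigenvalue of both matrices, and their other eigenvalues have positive real parts. There are a positive row vector $\boldsymbol\pi_{\mathcal G}$ and a positive column vector $\mathbf v_{\mathcal G}$, each with sum one, such that $\boldsymbol\pi_{\mathcal G}\mathcal L=0$ and $\mathcal L_{\rm o}\mathbf v_{\mathcal G}=0$.

### 2.3. Problem formulations

The agents seek the solution $\mathbf x^*$ of
$$\min_{\mathbf x\in\mathbb R^m}\ \sum_{i=1}^n f_i(\mathbf x).\tag{1}$$

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.

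A *linear algorithm with $q$ auxiliary scalars* stores at agent $i$ an estimate $\mathbf x_i\in\mathbb R^m$ and a vector $\mathbf z_i\in\mathbb R^q$, with $\mathbf z_i^0=0$. One round has the form
$$\begin{bmatrix}\mathbf x_i^{t+1}\\ \mathbf z_i^{t+1}\end{bmatrix}=G_t(\mathbf d^i)\,\mathbf r_i^t+\sum_{j\in\mathcal N^i}H_t(\mathbf d^i,\mathbf d^j)\,\mathbf r_j^t,\qquad \mathbf r_i^t=\begin{bmatrix}\mathbf x_i^t\\ \mathbf z_i^t\\ \nabla f_i(\mathbf x_i^t)\end{bmatrix},\tag{2}$$
where $G_t$ and $H_t$ are arbitrary real matrices of size $(m+q)\times(2m+q)$. Thus an agent may transmit everything it has, and the gains may couple different coordinates.

**Definition 2.1.** Algorithm (2) has *period* $p$ if $G_{t+p}=G_t$ and $H_{t+p}=H_t$ for all $t$ from some time $t_0$ on. It is *exact* on a family $\mathcal F$ if
$$\lim_{k\to\infty}\mathbf x_i^{t_0+kp}=\mathbf x^*$$
for every graph in $\mathcal F$, every agent $i$, all objectives satisfying Assumption 2 and all initial estimates.

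The gains may be designed with knowledge of $\mathcal F$, $m$, $\mu$ and $L$. The first $t_0$ rounds allow any finite initialization of the form (2). The auxiliary variables are not required to converge or to stay bounded. We denote by $p^*(q,m,N)$ the least period of an algorithm that is exact on $\mathcal F_N$, and set $p^*=\infty$ if there is none.

### 2.4. Real algebraic sets

The Zariski closure of a subset of a real affine space is the smallest zero set of polynomials containing it. We use the following standard facts.

**Lemma 2.2.** (Bochnak et al. [3, Section 2.8]) Let $Y$ be the Zariski closure of the image of a real rational map on a Euclidean space. Then $Y$ is irreducible, and every proper algebraic subset of $Y$ has smaller dimension. If $Y$ is an affine space, the image contains a nonempty open subset of $Y$ in the Euclidean topology.

## 3. MAIN RESULTS

We first design an algorithm without auxiliary variables. We then relate it to existing methods and prove the lower bounds.

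### 3.1. Distributed algorithm

---

**Algorithm 1**

*Initialization:* each agent chooses any $\mathbf x_i^0\in\mathbb R^m$.

*Update flow:* each agent computes
$$\mathbf x_i^{t+1}=\mathbf x_i^t+K_t(\mathbf d^i)\sum_{j\in\mathcal N^i}(\mathbf x_j^t-\mathbf x_i^t)-\alpha_t\nabla f_i(\mathbf x_i^t).\tag{3}$$

---

Here $K_t(\mathbf d^i)\in\mathbb R^{m\times m}$, so (3) is an instance of (2) with $q=0$. For $m=1$ and $\alpha_t=0$, it is the classical consensus protocol
$$x_i^{t+1}=x_i^t+\gamma_t(\mathbf d^i)\sum_{j\in\mathcal N^i}(x_j^t-x_i^t).\tag{4}$$

To choose the gains, we regard the weight vector of the consensus value as the state of a control system. As in ensemble control [14], one input has to steer many systems at once.

Fix a family $\mathcal F\subseteq\mathcal F_N$ and form the disjoint union of its graphs, with $D$ nodes in total. In this subsection, $A$, $\mathcal L$ and $\mathcal L_{\rm o}$ are the block diagonal matrices of the union. Let $\boldsymbol\pi$ and $\mathbf u$ be the row vectors whose blocks are $\boldsymbol\pi_{\mathcal G}$ and $\frac1n\mathbf 1^\top$, respectively. Let $\mathcal H$ be the space of row vectors with zero sum on every block. Right multiplication by $\mathcal L$ is a bijection of $\mathcal H$. By the Cayley–Hamilton theorem,
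$$E:=\prod_{\lambda}(I-\lambda^{-1}\mathcal L)=\mathrm{diag}\{\mathbf 1\boldsymbol\pi_{\mathcal G}\},\tag{5}$$
where $\lambda$ runs over the nonzero eigenvalues of $\mathcal L$ with multiplicity.

Let $\mathcal D$ be the algebra of real diagonal matrices whose $i$th entry depends only on $\mathbf d^i$. A *step* is a matrix $I-\Gamma\mathcal L$ with $\Gamma\in\mathcal D$. It describes one round of (4) on all graphs of $\mathcal F$. A *word of length* $\ell$ is a product of $\ell$ steps, executed from right to left. The identity is a step, so a word can always be lengthened. Define
$$Z=\mathrm{span}\{\boldsymbol\pi\Gamma_1\mathcal L\cdots\Gamma_k\mathcal L:\ k\ge1,\ \Gamma_1,\dots,\Gamma_k\in\mathcal D\}\subseteq\mathcal H,\qquad \nu=\dim Z\le D-1 .$$
Right multiplication by a step maps the affine space $\boldsymbol\pi+Z$ into itself. The next three lemmas describe the motion in this space.

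**Lemma 3.1.** The points $\boldsymbol\pi W$, where $W$ is a word of length $\nu(\nu+1)$, are dense in $\boldsymbol\pi+Z$.

**Lemma 3.2.** For every $\boldsymbol\theta\in\boldsymbol\pi+Z$, the set of points $\boldsymbol\theta W^{-1}$, where $W$ is an invertible word of length $\nu$, contains a nonempty open subset of $\boldsymbol\pi+Z$.

**Lemma 3.3.** Let $\mathcal A$ be the real algebra generated by $\mathcal D$ and $\mathcal L$. Then $Z=\boldsymbol\pi\mathcal A\cap\mathcal H$ and $\mathbf u\in\boldsymbol\pi+Z$.

Combining density with backward accessibility is a standard route to controllability; see [10] for accessibility in discrete time. The main point here is Lemma 3.1, which is proved by magnifying small displacements with large gains.

**Theorem 3.4.** Let $\mathcal F\subseteq\mathcal F_N$ have $D$ nodes in total.

**(a)** For every $\boldsymbol\theta\in\boldsymbol\pi+Z$, there is a word $W$ of length less than $D^2$ with $\boldsymbol\pi W=\boldsymbol\theta$. If (4) executes $W$ and then keeps the gain $1/N$, all agents on each $\mathcal G\in\mathcal F$ converge linearly to $\boldsymbol\theta_{\mathcal G}\mathbf x^0$. In particular, the exact average can be reached.

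**(b)** Let $\boldsymbol\theta$ have sum one on every block. Suppose that some iteration (2), with $m=1$, no gradient terms, any $q$ and any time dependence, drives all agents to $\boldsymbol\theta_{\mathcal G}\mathbf x^0$ for all $\mathcal G\in\mathcal F$ and all $\mathbf x^0$. Then (a) applies to $\boldsymbol\theta$.

**(c)** There is a word $M$ whose block on each $\mathcal G\in\mathcal F$ is positive, is doubly stochastic and satisfies $\|M_{\mathcal G}-J\|\le\frac12$. If (4) repeats $M$ periodically, the whole sequence $\mathbf x^t$ converges linearly to $J\mathbf x^0$.

*Proof.* (a) The dense set of Lemma 3.1 meets the open set of Lemma 3.2. Hence $\boldsymbol\pi W_1=\boldsymbol\theta W_2^{-1}$ for suitable words $W_1$ and $W_2$. The word $W=W_1W_2$ has length $\nu(\nu+2)\le D^2-1$.

Each block of $B=I-\mathcal L/N$ is stochastic and irreducible with positive diagonal. Therefore $B^k\to E$ linearly, and $EW=\mathrm{diag}\{\mathbf 1\boldsymbol\theta_{\mathcal G}\}$. Lemma 3.3 allows the choice $\boldsymbol\theta=\mathbf u$.

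(b) The algebra $\mathcal A$ contains $A$, and hence all matrices $\Gamma A\Gamma'$ with $\Gamma,\Gamma'\in\mathcal D$. By induction on $t$, the matrix that maps $\mathbf x^0$ to any one stored coordinate at time $t$ belongs to $\mathcal A$. Since $\mathcal A$ is closed, it contains the limit $\mathrm{diag}\{\mathbf 1\boldsymbol\theta_{\mathcal G}\}$. Multiplying by $\boldsymbol\pi$ gives $\boldsymbol\theta\in\boldsymbol\pi\mathcal A$. Thus $\boldsymbol\theta-\boldsymbol\pi\in Z$ by Lemma 3.3.

(c) Let $\Omega$ be the open set of Lemma 3.2 for the target $\boldsymbol\pi$. Choose a word $W_1$ with $\boldsymbol\pi W_1\in\Omega$. The points $\mathbf uB^j$ lie in $\boldsymbol\pi+Z$ and tend to $\boldsymbol\pi$, so $\mathbf uB^jW_1\in\Omega$ for large $j$. Consequently $\mathbf uW'=\boldsymbol\pi$ for some word $W'$.

Take $W$ with $\boldsymbol\pi W=\mathbf u$ and put $M=W'B^kW$. Then $\mathbf uM=\mathbf u$ and $M\mathbf 1=\mathbf 1$. As $k\to\infty$, the matrix $M$ tends to $W'EW$, whose blocks equal $J$. A large $k$ therefore gives the stated properties. Finally, the finitely many partial products of a period all fix consensus vectors, so the whole sequence converges linearly. □

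### 3.2. Connection with other methods

For $\rho\in(0,1)$, define the row stochastic and column stochastic matrices
$$\Phi=(1-\rho)I+\rho\,\mathrm{diag}\{d^i_{\rm in}\}^{-1}A,\qquad \Psi=(I+A)\,\mathrm{diag}\{1+d^i_{\rm out}\}^{-1}.$$
With $\nabla f(\mathbf x)$ denoting the stacked local gradients, the algorithm of [6] is
$$\mathbf x^{t+1}=\Phi\mathbf x^t+\alpha\mathbf g^t,\qquad \mathbf g^{t+1}=\Psi\mathbf g^t-\nabla f(\mathbf x^{t+1})+\nabla f(\mathbf x^t),\tag{6}$$
where $\mathbf g^0=-\nabla f(\mathbf x^0)$. In the variable $\mathbf z=\mathbf g+\nabla f(\mathbf x)$, it becomes
$$\mathbf x^{t+1}=\Phi\mathbf x^t+\alpha\big(\mathbf z^t-\nabla f(\mathbf x^t)\big),\qquad \mathbf z^{t+1}=\Psi\mathbf z^t+(I-\Psi)\nabla f(\mathbf x^t),$$
with $\mathbf z^0=0$. This is (2) with $q=m$ and $p=1$. Its convergence is known, and the Appendix recalls the argument of [19, 23] for completeness.

**Lemma 3.5.** Under Assumptions 1–2, there is $\bar\alpha>0$, depending only on $\mathcal G,\rho,m,\mu,L$, such that (6) converges linearly to $\mathbf x^*$ for $0<\alpha<\bar\alpha$.

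The closest predecessors of Theorem 3.4 concern finite-time consensus. For a known undirected graph, $J$ factors into local matrices by means of a spanning tree [13] or by cancelling Laplacian eigenvalues [8, 12]. Obstructions for stochastic factors on directed graphs are given in [9]. On an unbalanced graph, eigenvalue cancellation yields the biased matrix (5). The method of [5] removes this bias by running a second iteration and taking a ratio. Theorem 3.4 removes it within the original iteration, without identifiers and without knowing which graph of the family is present.

### 3.3. Convergence analysis and lower bounds

For a family $\mathcal F$, finite or not, let $\Lambda_d(\mathcal F)$ be the set of all adjacency eigenvalues other than $d$ of its $d$-regular members.

**1) A missing auxiliary scalar limits the number of eigenvalues.**

**Lemma 3.6.** If an algorithm with $q<m$ and period $p$ is exact on $\mathcal F$, then for every $d$,
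$$|\Lambda_d(\mathcal F)|\le(q+1)^2p .$$

The proof compares observability ranks, in the spirit of the internal model principle [7].

**2) Regular graphs have many eigenvalues.**

**Lemma 3.7.** If $k\ge1$ and $N\ge12k+4$, then $|\Lambda_{6k}(\mathcal F_N)|\ge2^{k(k-1)/2}$.

Related constructions of small integer matrices with very many eigenvalues appear in [1].

**3) The scalar case.**

**Lemma 3.8.** For $m=1$ and $q=0$, no periodic algorithm is exact on the directed cycle with three nodes.

We can now prove the main result.

**Theorem 3.9.** Under Assumptions 1–2, let $N\ge3$.

**(a)** If $q\ge m$, then $p^*(q,m,N)=1$.

**(b)** If $m\ge2$, then Algorithm 1 has a schedule of period $p\le2^{2N^2+1}$ that is exact on $\mathcal F_N$. On every graph of $\mathcal F_N$, it satisfies
$$\|\mathbf x_i^{kp}-\mathbf x^*\|\le\Big(\frac{L-\mu}{L+\mu}\Big)^{k-1}\|\mathbf x_i^{p}-\mathbf x^*\|,\qquad k\ge1.\tag{7}$$

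**(c)** If $m\ge2$, $0\le q<m$, $N\ge16$ and $\kappa=\lfloor(N-4)/12\rfloor$, then
$$m^{-2}\,2^{\kappa(\kappa-1)/2}\ \le\ p^*(q,m,N)\ \le\ 2^{2N^2+1}.\tag{8}$$

**(d)** $p^*(0,1,N)=\infty$.

*Proof.* (a) The family $\mathcal F_N$ is finite, so one step size satisfies Lemma 3.5 on all its members. Additional auxiliary scalars are left unused.

(b) Apply Section 3.1 to $\mathcal F_N$, for which
$$D\le\sum_{n\le N}n2^{n(n-1)}\le2^{N^2}.$$
One period consists of three phases.

1. Perform one round with $K_t=0$ and $\alpha_t=2/(\mu+L)$. In all other rounds, $\alpha_t=0$.
2. Execute a word $W$ with $\boldsymbol\pi W=\mathbf u$ from Theorem 3.4(a), using the gains $K_t=\gamma_t(\mathbf d^i)I_m$.
3. Identify each of the coordinate pairs $(1,2),(3,4),\dots$ with $\mathbb C$. For each factor of (5), perform one round in which $K_t$ multiplies every pair by $\lambda^{-1}$ and is zero on an unpaired coordinate. If $m$ is odd, repeat these rounds on the pair $(m-1,m)$ alone.

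Multiplication by a complex number is a real $2\times2$ matrix, so all gains are real. Since $E$ is real and $E^2=E$, the third phase applies $E$ to each of the $m$ coordinates. The last two phases together apply $EW$, whose blocks equal $J$. The period is at most $1+(D^2-1)+2D\le2^{2N^2+1}$.

Hence all agents hold a common vector $\bar{\mathbf x}^k$ at time $kp$ for $k\ge1$, and
$$\bar{\mathbf x}^{k+1}=\bar{\mathbf x}^k-\frac{2}{\mu+L}\cdot\frac1n\sum_{i=1}^n\nabla f_i(\bar{\mathbf x}^k).$$
This is centralized gradient descent on a $\mu$-strongly convex function with $L$-Lipschitz gradient. Its standard contraction factor gives (7).

(c) The upper bound follows from (b). For the lower bound, Lemmas 3.6 and 3.7 give $2^{\kappa(\kappa-1)/2}\le(q+1)^2p\le m^2p$.

(d) This follows from Lemma 3.8. □

When no bound on the network size is available, periodic and nonperiodic gains behave differently.

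**Corollary 3.10.** Let Assumptions 1–2 hold.

**(a)** Suppose that $\mathcal F$ contains $d$-regular undirected graphs of unbounded size, for one fixed $d$. Then every periodic algorithm (2) that is exact on $\mathcal F$ has $q\ge m$.

**(b)** There is one nonperiodic schedule of scalar gains and step sizes for which Algorithm 1 satisfies $\mathbf x_i^t\to\mathbf x^*$ on every strongly connected graph, for all $m$, $\mu$ and $L$.

The proof is in the Appendix. Part (a) is sharp for regular undirected graphs with a uniform spectral gap. There, (6) with $\rho=d/(d+1)$ is ordinary gradient tracking, and it admits a step size independent of $n$ [20, Theorem 1 and Lemma 2].

**Remark 3.11.** In Theorem 3.9(b), the estimates generally leave $\mathbf x^*$ inside each period, so there is no conflict with [20, Theorem 6]. The gains solve a finite polynomial system that can be set up offline. We assume exact arithmetic and give no bound on their size. Also, (8) concerns the period required for exactness. It is not a lower bound on the time needed to reach a prescribed accuracy.

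## 4. NUMERICAL EXAMPLE

Consider the agents $0,1,\dots,\ell$. Agent $0$ sends to all the others, and the remaining edges are $1\to2\to\cdots\to\ell\to0$.

For $\ell=3$, we have $\boldsymbol\pi=\frac18(4,1,1,2)$, and $\mathcal L$ has eigenvalues $0,2,2,2$. Constant gains that compute the average would have to be proportional to $\boldsymbol\pi$. This is impossible, because agents $2$ and $3$ have the same degree pair.

Now use the gains $(1,-\frac12,\frac12,\frac12)$ in the first round and $(\frac12,0,0,0)$ in the second. An initial state $(x_0,x_1,x_2,x_3)$ is mapped to
$$\Big(\frac{x_0+x_2+2x_3}{4},\ \frac{3x_1-x_0}{2},\ \frac{x_0+x_1}{2},\ \frac{x_0+x_2}{2}\Big),$$
whose $\boldsymbol\pi$-weighted mean is $\frac14(x_0+x_1+x_2+x_3)$. Three further rounds with common gain $\frac12$ apply (5). For instance,
$$(16,0,0,0)\to(0,-8,8,8)\to(4,-8,8,8)\to(6,-2,-2,6)\to(6,2,2,2)\to(4,4,4,4).$$
Adding one gradient round gives an exact optimization algorithm of period six on this graph.

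The case $\ell=5$ shows that Theorem 3.4 fails if all steps are required to be nonnegative matrices. Agents $2,\dots,5$ then share a gain $\gamma\in[0,\frac12]$. Right multiplication by a step changes a probability vector $\mathbf y$ according to
$$y_j\mapsto(1-2\gamma)y_j+\gamma y_{j+1},\qquad j=2,3,4 .$$
This preserves the inequalities $y_j\le2^{j-5}$ for $j=2,\dots,5$, which hold for the unit vector of agent $0$. Hence the weight of $x_2^0$ in $x_0^t$ never exceeds $\frac18$, whereas the average requires $\frac16$.

## 5. CONCLUSIONS

For periodic linear algorithms based on in-degrees and out-degrees, $m$ auxiliary scalars form a sharp threshold. At the threshold, constant gains suffice on all strongly connected graphs with at most $N$ agents. Below it, the least period is $2^{\Theta(N^2)}$ for fixed $m\ge2$, and exactness is impossible for $m=1$ and $N\ge3$. For averaging with a known size bound, the classical protocol with signed gains is enough. The best convergence rate of nonperiodic algorithms below the threshold is not settled here, nor is the case of time-varying graphs.

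## APPENDIX

### Proof of Lemma 3.1

We first show that the affine hull $U_k$ of the points $\boldsymbol\pi W^{-1}$, over invertible words of length $k$, equals $\boldsymbol\pi+Z$ for $k=\nu$.

Invertible steps permute $\boldsymbol\pi+Z$, so
$$\{\boldsymbol\pi\}=U_0\subseteq U_1\subseteq\cdots\subseteq\boldsymbol\pi+Z .$$
Thus $U_k=U_{k+1}$ for some $k\le\nu$. For every invertible step $M$, we then have $U_kM^{-1}\subseteq U_k$, and comparing dimensions gives $U_kM=U_k$. Since $I-\Gamma\mathcal L$ is invertible for small $\Gamma$, the vector $\mathbf y\Gamma\mathcal L$ lies in the direction space of $U_k$ for all $\mathbf y\in U_k$ and all small $\Gamma\in\mathcal D$. By linearity this holds for all $\Gamma\in\mathcal D$. The direction space therefore contains every $\boldsymbol\pi\Gamma\mathcal L$ and is invariant under every $\Gamma\mathcal L$. Hence it equals $Z$.

Let $\mathcal K_\ell$ be the closure of the set of points $\boldsymbol\pi W$, with $W$ of length $\ell$. Every step maps $\mathcal K_\ell$ into $\mathcal K_{\ell+1}$. Suppose that $\boldsymbol\pi+T\subseteq\mathcal K_\ell$ for a proper subspace $T$ of $Z$. We construct a subspace $T'\subseteq Z$ with
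$$\dim T'=\dim T+1,\qquad \boldsymbol\pi+T'\subseteq\mathcal K_{\ell+\nu+1}.\tag{9}$$
Starting from $T=\{0\}$ and $\ell=0$, the lemma then follows after $\nu$ applications of (9).

By the first part, there is an invertible word $W=\prod_{j=1}^{\nu}(I-\Gamma_j\mathcal L)$ with $\boldsymbol\pi W^{-1}\notin\boldsymbol\pi+T$. Put
$$W_\varepsilon=\prod_{j=1}^{\nu}(I-\varepsilon\Gamma_j\mathcal L).$$
Choose a linear functional that vanishes on $T$ but not at $\boldsymbol\pi W^{-1}-\boldsymbol\pi$. Its value at $\boldsymbol\pi W_\varepsilon^{-1}-\boldsymbol\pi$ is a nonzero rational function of $\varepsilon$. Consequently $\boldsymbol\pi\notin(\boldsymbol\pi+T)W_\varepsilon$ for all small $\varepsilon>0$.

Let $\boldsymbol\pi+\boldsymbol\delta_\varepsilon$ be the point of the affine space $(\boldsymbol\pi+T)W_\varepsilon$ nearest to $\boldsymbol\pi$, and put $\eta_\varepsilon=\|\boldsymbol\delta_\varepsilon\|$. Then $\boldsymbol\delta_\varepsilon\in Z$ is orthogonal to $TW_\varepsilon$, and
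$$0<\eta_\varepsilon\le\|\boldsymbol\pi W_\varepsilon-\boldsymbol\pi\|\to0 .$$
Along some sequence $\varepsilon\to0$, the vectors $\boldsymbol\delta_\varepsilon/\eta_\varepsilon$ converge to a unit vector $\mathbf e\in Z$. Since $W_\varepsilon\to I$, this vector is orthogonal to $T$.

For $\mathbf y\in T$ and real $a\ne0$, the point $\boldsymbol\pi+\boldsymbol\delta_\varepsilon+a^{-1}\eta_\varepsilon\mathbf yW_\varepsilon$ lies in $(\boldsymbol\pi+T)W_\varepsilon\subseteq\mathcal K_{\ell+\nu}$. Apply the step with common gain $-a/\eta_\varepsilon$. Because $\boldsymbol\pi\mathcal L=0$,
$$\Big(\boldsymbol\pi+\boldsymbol\delta_\varepsilon+\frac{\eta_\varepsilon}{a}\,\mathbf yW_\varepsilon\Big)\Big(I+\frac a{\eta_\varepsilon}\mathcal L\Big)\ \longrightarrow\ \boldsymbol\pi+(a\mathbf e+\mathbf y)\mathcal L .$$
The limit belongs to the closed set $\mathcal K_{\ell+\nu+1}$, and closedness also covers $a=0$. As $\mathcal L$ is injective on $Z$, the subspace $T'=(T+\mathbb R\mathbf e)\mathcal L$ satisfies (9). □

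### Proof of Lemma 3.2

Let $Y_k\subseteq\boldsymbol\pi+Z$ be the Zariski closure of the image of the rational map
$$(\Gamma_1,\dots,\Gamma_k)\mapsto\boldsymbol\theta(I-\Gamma_1\mathcal L)^{-1}\cdots(I-\Gamma_k\mathcal L)^{-1},$$
with $Y_0=\{\boldsymbol\theta\}$. These sets increase with $k$. By Lemma 2.2, $Y_k=Y_{k+1}=:Y$ for some $k\le\nu$.

For each invertible step $M$, the set $YM^{-1}$ is an algebraic subset of $Y$ with the same dimension. It therefore equals $Y$, and $YM=Y$. Since $Y$ is closed and invertible steps are dense among all steps, $Y$ is invariant under every word.

The step $I+\mathcal L$ is invertible and fixes $\boldsymbol\pi$. Its eigenvalues on $\mathcal H$ have modulus greater than one. Hence $\boldsymbol\theta(I+\mathcal L)^{-j}\to\boldsymbol\pi$, which shows $\boldsymbol\pi\in Y$. Lemma 3.1 now gives $Y=\boldsymbol\pi+Z$, and the last statement of Lemma 2.2 completes the proof. □

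### Proof of Lemma 3.3

Since $\mathcal D$ is an algebra containing $I$, we have $Z=\boldsymbol\pi\mathcal A\mathcal L\subseteq\boldsymbol\pi\mathcal A\cap\mathcal H$. Right multiplication by $\mathcal L$ maps $\boldsymbol\pi\mathcal A\cap\mathcal H$ injectively into itself, and therefore onto itself. This gives the reverse inclusion.

The algebra $\mathcal A$ contains $\mathcal L_{\rm o}=\mathcal L+\mathrm{diag}\{d^i_{\rm out}-d^i_{\rm in}\}$. The matrix $E$ in (5) is a real polynomial in $\mathcal L$. In the same way, $F=\mathrm{diag}\{\mathbf v_{\mathcal G}\mathbf 1^\top\}$ is a real polynomial in $\mathcal L_{\rm o}$. Thus $E,F\in\mathcal A$.

For a graph with $n$ nodes, put $c_{\mathcal G}=n\boldsymbol\pi_{\mathcal G}\mathbf v_{\mathcal G}>0$. On its block,
$$\boldsymbol\pi_{\mathcal G}F=c_{\mathcal G}\mathbf u_{\mathcal G},\qquad \boldsymbol\pi_{\mathcal G}FE=c_{\mathcal G}\boldsymbol\pi_{\mathcal G}.$$
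Choose a real polynomial $\chi$ with $\chi(c_{\mathcal G})=1/c_{\mathcal G}$ at these finitely many values. Then $\mathbf u=\boldsymbol\pi\chi(FE)F\in\boldsymbol\pi\mathcal A$, so $\mathbf u-\boldsymbol\pi\in\boldsymbol\pi\mathcal A\cap\mathcal H=Z$. □

### Proof of Lemma 3.5

Let $\boldsymbol\varphi\Phi=\boldsymbol\varphi$ and $\Psi\boldsymbol\psi=\boldsymbol\psi$, where both vectors are positive with sum one. As $\Phi$ and $\Psi$ are primitive, there are norms in which $\Phi-\mathbf 1\boldsymbol\varphi$ and $\Psi-\boldsymbol\psi\mathbf 1^\top$, respectively, contract by a factor $\sigma<1$. Let $e_1=\|\boldsymbol\varphi\mathbf x-\mathbf x^*\|$. Let $e_2$ and $e_3$ be these two norms of $\mathbf x-\mathbf 1\boldsymbol\varphi\mathbf x$ and $\mathbf g-\boldsymbol\psi\mathbf 1^\top\mathbf g$.

Iteration (6) preserves the identity $\mathbf 1^\top\mathbf g=-\sum_i\nabla f_i(\mathbf x_i)$. Hence $\|\mathbf g\|$ is at most a constant times $e_1+e_2+e_3$. Moreover, $\boldsymbol\varphi\mathbf x$ performs a gradient step of size $\alpha\boldsymbol\varphi\boldsymbol\psi$ on (1), up to an error of order $\alpha(e_2+e_3)$. Put $c=n\mu\boldsymbol\varphi\boldsymbol\psi>0$. For small $\alpha$ and a constant $C$ depending only on $\mathcal G,\rho,m,\mu,L$, one round gives
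$$\begin{aligned}e_1^+&\le(1-\alpha c)e_1+\alpha C(e_2+e_3),\\ e_2^+&\le\sigma e_2+\alpha C(e_1+e_2+e_3),\\ e_3^+&\le\sigma e_3+Ce_2+\alpha C(e_1+e_2+e_3).\end{aligned}$$
Fix $\eta\in(0,1)$ with $2C\eta<c$ and $C\eta<1-\sigma$. For all small $\alpha$, the nonnegative matrix of this system strictly decreases every entry of $(1,\eta^2,\eta)^\top$. Its spectral radius is therefore less than one. □

### Proof of Lemma 3.6

We may assume that $\mathcal F$ has a $d$-regular member. Take $\mathbf x^0=0$ and
$$f_i(\mathbf x)=\tfrac h2\|\mathbf x\|^2-\mathbf b_i^\top\mathbf x,\qquad h\in[\mu,L],\tag{10}$$
so that $\mathbf x^*=\frac1{nh}\sum_i\mathbf b_i$. Append the constant $\mathbf b_i$ to the state, and write $\mathbf s_i=[\mathbf x_i;\mathbf z_i;\mathbf b_i]\in\mathbb R^{2m+q}$. On every $d$-regular graph, (2) takes the form
$$\mathbf s^{t+1}=(I\otimes\hat G_t+A\otimes\hat H_t)\,\mathbf s^t .$$
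The matrices $\hat G_t$ and $\hat H_t$ are affine in $h$ and are the same for all $d$-regular graphs. The iterates and their required limit are linear in $\mathbf b$, so we may use complex $\mathbf b$.

Let $A\boldsymbol\xi=\lambda\boldsymbol\xi$ with $\boldsymbol\xi\ne0$, and let $\mathbf b=\boldsymbol\xi\otimes\mathbf e$. Then
$$\mathbf s^{t_0+kp}=\boldsymbol\xi\otimes P(\lambda)^kS(\lambda)\,\mathbf e .$$
Here $P(\lambda)$ is the product of the $p$ matrices $\hat G_t+\lambda\hat H_t$ of one period, and $S(\lambda)$ describes the initialization. Both are polynomial in $\lambda$ and $h$, and $P$ has degree at most $p$ in $\lambda$. Let $C$ and $C'$ extract the $\mathbf x$-part and the $\mathbf b$-part of the state. Then $C'P=C'$ and $C'S=I_m$.

Put $X_k(\lambda)=CP(\lambda)^kS(\lambda)$. For $\lambda=d$ we take $\boldsymbol\xi=\mathbf 1$. For $\lambda\ne d$, the identity $\mathbf 1^\top A=d\mathbf 1^\top$ gives $\mathbf 1^\top\boldsymbol\xi=0$. Exactness therefore implies
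$$X_k(d)\to h^{-1}I_m,\qquad X_k(\lambda)\to0\quad\text{for }\lambda\in\Lambda_d(\mathcal F).\tag{11}$$
The polynomial $h\mapsto\det(I_m-hX_0(d))$ equals one at $h=0$. Since $\mu<L$, we can fix $h\in[\mu,L]$ at which it does not vanish.

Let $\mathcal R(\lambda)$ be the complex span of the rows of all matrices $CP(\lambda)^k$ with $k\ge0$. We compare its dimensions in the two cases of (11).

*Case $\lambda\in\Lambda_d(\mathcal F)$.* Every $\mathbf y\in\mathcal R(\lambda)$ satisfies $\mathbf yP^kS\to0$. A vector $\mathbf y=\mathbf aC'$ satisfies $\mathbf yP^kS=\mathbf a$ for all $k$. Hence $\mathcal R(\lambda)$ meets the $m$-dimensional row space of $C'$ only at zero, and
$$\dim\mathcal R(\lambda)\le m+q.\tag{12}$$

*Case $\lambda=d$.* The map $\mathbf y\mapsto\lim_k\mathbf yP^kS$ is defined on $\mathcal R(d)$ and has rank $m$. Its kernel contains the rows of $C-CP^j$ for every $j$. These rows are independent for large $j$, because
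$$(C-CP^j)S\to X_0(d)-h^{-1}I_m$$
and the limit is invertible. Consequently
$$\dim\mathcal R(d)\ge2m\ge m+q+1.\tag{13}$$

At $\lambda=d$, the row span of $C,CP,\dots,CP^j$ has dimension $m$ for $j=0$, and it grows strictly with $j$ until it equals $\mathcal R(d)$. By (13), we can add to the $m$ rows of $C$ another $q+1$ rows, taken from $CP,\dots,CP^{q+1}$, so that all $m+q+1$ rows are independent at $\lambda=d$.

Some maximal minor of these rows is therefore a nonzero polynomial in $\lambda$. Its degree is at most $(q+1)^2p$, and by (12) it vanishes on $\Lambda_d(\mathcal F)$. □

### Proof of Lemma 3.7

Let $\mathcal I$ consist of the pair $(1,k)$ and an arbitrary subset of
$$\{(i,j):\ i,j\ge1,\ i+j\le k\}.$$
There are $2^{k(k-1)/2}$ choices. For each choice, form a directed graph on $3k+1$ nodes, not necessarily strongly connected. It has a root $o$, layers $1,\dots,k$ of two nodes each, and a path $w_k\to\cdots\to w_1\to o$. The root sends to both nodes of layer $1$, and each node of layer $i<k$ sends to both nodes of layer $i+1$. For $(i,j)\in\mathcal I$, both nodes of layer $i$ send to $w_j$.

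Every cycle passes through $o$, and the pair $(i,j)$ accounts for $2^i$ cycles of length $i+j+1$. Thus the characteristic polynomial of the adjacency matrix $A_{\mathcal I}$ is a power of $\lambda$ times
$$\lambda^{k+2}-\sum_{(i,j)\in\mathcal I}2^i\lambda^{k+1-i-j}.\tag{14}$$
All nonleading coefficients of (14) are even, and its constant term is $-2$. By Eisenstein's criterion, it is irreducible over $\mathbb Q$. The binary expansions of its coefficients determine $\mathcal I$. Different choices of $\mathcal I$ therefore give disjoint sets of roots, and none of these roots is rational.

To make the graph regular, put
$$U=I_2\otimes\mathbf 1_2\mathbf 1_2^\top,\qquad V=\mathbf 1_2\mathbf 1_2^\top\otimes I_2,\qquad \tilde A=A_{\mathcal I}\otimes U+(\mathbf 1\mathbf 1^\top-I-A_{\mathcal I})\otimes V .$$
The matrix $\tilde A$ has size $12k+4$, entries in $\{0,1\}$ and zero diagonal. All its row and column sums equal $6k$. For $\boldsymbol\zeta=(1,1,-1,-1)^\top$, we have $U\boldsymbol\zeta=2\boldsymbol\zeta$ and $V\boldsymbol\zeta=0$. Hence twice any root of (14) is an eigenvalue of $\tilde A$.

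A graph in which every in-degree equals the corresponding out-degree is a disjoint union of strongly connected graphs. Each of these eigenvalues thus belongs to a $6k$-regular member of $\mathcal F_N$. None of them equals $6k$, since none is rational. □

### Proof of Lemma 3.8

Suppose that such an algorithm is exact, and use the objectives (10). The directed triangle has eigenvalues $1,\omega,\bar\omega$, where $\omega$ is not real. Along an eigenvector with eigenvalue $\lambda$, round $t=1,\dots,p$ of the period acts as
$$x\mapsto a_t(\lambda)x+b_t(\lambda)(hx-e),$$
where $a_t$ and $b_t$ are real polynomials of degree at most one. Such a polynomial vanishes at $\omega$ only if it is identically zero. One period acts as $x\mapsto Rx-Qe$, with
$$R=\prod_{t}(a_t+hb_t),\qquad Q=\sum_t b_t\prod_{s>t}(a_s+hb_s).$$
By (11), the sampled state tends to zero for $\lambda=\omega$. Thus $Q(\omega,h)=0$ for all $h\in[\mu,L]$.

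Let $\tau$ be the last index with $a_\tau\equiv b_\tau\equiv0$, and put $\tau=0$ if there is none. The terms of $Q$ with $t\le\tau$ vanish. Suppose that $b_t\not\equiv0$ for some $t>\tau$. The first such index contributes to $Q(\omega,h)$ a nonzero polynomial whose degree in $h$ exceeds that of every other term. This contradicts $Q(\omega,\cdot)=0$.

Therefore $Q\equiv0$, and $R$ does not depend on $h$. For $\lambda=1$, condition (11) now reads $R^kX_0\to1/h$. This forces $R=1$ and $X_0=1/h$ for all $h\in[\mu,L]$, which is impossible because $X_0$ is a polynomial in $h$. □

### Proof of Corollary 3.10

(a) Graphs of fixed degree and unbounded size have unbounded diameter. A connected undirected graph has more distinct adjacency eigenvalues than its diameter, since the powers of $A$ up to the diameter are linearly independent. Hence $\Lambda_d(\mathcal F)$ is infinite, and Lemma 3.6 excludes $q<m$.

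(b) Let $M_N$ be the word of Theorem 3.4(c) for $\mathcal F_N$, and let $c_N$ bound the norms of its partial products. Set the gain to zero for degree pairs that do not occur in $\mathcal F_N$. Choose $N_k\to\infty$ so slowly that $c_{N_k}/k\to0$. Stage $k$ consists of one gradient round with step size $1/k$, followed by $M_{N_k}$.

Fix a graph and the objectives, and let $\mathbf y^k$ be the stacked state at the start of stage $k$. Put
$$a_k=\|J\mathbf y^k-\mathbf 1\otimes\mathbf x^*\|,\qquad b_k=\|(I-J)\mathbf y^k\|,\qquad \beta=\|\nabla f(\mathbf 1\otimes\mathbf x^*)\| .$$
For large $k$, we have $N_k\ge n$ and $k\ge L$, so
$$a_{k+1}\le\Big(1-\frac\mu k\Big)a_k+\frac Lk\,b_k,\qquad b_{k+1}\le\frac12\,b_k+\frac{\beta+L(a_k+b_k)}{2k}.$$
For large $k$, the quantity $V_k=a_k+4Lb_k/k$ therefore satisfies
$$V_{k+1}\le\Big(1-\frac\mu{2k}\Big)V_k+\frac{2L\beta}{k^2}.$$
It follows that $a_k\to0$, and then $b_k=O(1/k)$. The gradient round moves the state by $O(1/k)$, and every partial product of $M_{N_k}$ fixes consensus vectors. Throughout stage $k$, the distance to $\mathbf 1\otimes\mathbf x^*$ is thus at most $a_k+O((1+c_{N_k})/k)$, which tends to zero. □
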